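# Momentum Can Reverse the Implicit Bias of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a small learning rate $h$, Polyak's heavy ball method (HB) and Nesterov's method (NAG) with a fixed momentum factor $\lambda$ are commonly identified with stochastic gradient descent (SGD) at learning rate $h/(1-\lambda)$. Kovachki and Stuart justified this for exact gradients on bounded time intervals. They expected an extension to stochastic gradients, uniform in time for empirical averages. We construct least squares problems on which this extension fails by an amount that does not vanish with $h$.

The examples are diagonal linear networks with binary features and noisy labels, and we prove three results about them. First, with independent mini-batches of size $b$, all of the methods agree for $o(h^{-3})$ steps. On the scale $h^{-3}$ they follow a gradient flow for the Frobenius norm of the Hessian, multiplied by an explicit constant whose sign depends on the momentum. Second, this sign decides the outcome of training for all later time. SGD with $b\ge2$ selects the flattest minimizer. HB with $b<(1+\lambda)/(1-\lambda)$, and NAG with $\lambda\ge0.61$ and any $b$, select a locally sharpest one. Third, when single samples are presented in a fixed order, the separation occurs after order $h^{-2}$ steps, and momentum selects the solution of a linear program determined by that order.

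## 1. Introduction

### 1.1 Background and Literature Review

Let $\Phi$ be a training loss and let $\Phi_n$ be the loss on the $n$-th mini-batch. We consider the momentum methods

$$
\mathsf u_{n+1}=\mathsf u_n+\lambda(\mathsf u_n-\mathsf u_{n-1})-h\nabla\Phi_n\big(\mathsf u_n+a(\mathsf u_n-\mathsf u_{n-1})\big),\qquad \mathsf u_{-1}=\mathsf u_0, \tag{1}
$$

where $\lambda\in[0,1)$ and $a\ge0$ do not depend on $h$. HB has $a=0$, NAG has $a=\lambda$, and SGD has $a=\lambda=0$. We write $\eta=h/(1-\lambda)$.

For $\Phi_n=\Phi$, Kovachki and Stuart (2021) show that (1) stays within $\mathcal O(h)$ of the gradient flow of $\Phi$, evaluated at time $n\eta$, for $\mathcal O(h^{-1})$ steps. To leading order, momentum therefore only changes the clock. They anticipate a stochastic version, with error estimates for empirical averages that are uniform in time. They also test their theory on mini-batches presented in a fixed order. We ask how far this equivalence can be extended.

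Much subsequent and related work supports it. For strongly convex losses, Yuan, Ying and Sayed (2016) prove it for all time. On $\mathcal O(h^{-1})$ steps, corrections that vanish with $h$ have been computed by Ghosh et al. (2023), Lyu et al. (2025) and Cattaneo and Shigida (2025). Xie et al. (2022) argue from a diffusion model that momentum has almost no effect on the selection of flat minima.

When the minimizers form a manifold, label noise makes SGD decrease the trace of the Hessian along it, over order $\eta^{-2}$ steps (Blanc et al., 2020; Damian, Ma and Lee, 2021; Li, Wang and Arora, 2022). The strongest equivalence theorem we know in this setting is due to Wang et al. (2024). They prove that SGD with and without momentum have the same limit over $\mathcal O(\eta^{-2})$ steps, and hence the same implicit bias on that scale. Their theorem is stated for $1-\lambda\asymp\eta^\alpha$ with $0<\alpha<1$; see also Cowsik, Can and Glorioso (2022).

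The closest formula to ours is the regularizer that Damian, Ma and Lee (2021) obtain for HB. It is proportional to $-\operatorname{tr}\log\big(I-\tfrac{h}{2(1+\lambda)}\nabla^2\Phi\big)$ and always favors flat minimizers. Its quadratic Taylor term accounts for the negative part of our HB coefficient, but not for the term that changes the sign.

For diagonal linear networks, Papazov, Pesme and Flammarion (2024) show that momentum affects the selected solution through $h/(1-\lambda)^2$. That effect disappears as $h\to0$ at fixed $\lambda$. The loss of conservation laws through finite steps and through momentum is studied by Kunin et al. (2021) and by Marcotte, Gribonval and Peyré (2024). Beneventano (2023) studies the drift caused by sampling without replacement.

### 1.2 Our Contribution

We exhibit a class of problems on which fixed momentum changes the selected minimizer by an amount of order one, at every sufficiently small learning rate.

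- For independent mini-batches we identify the limit of (1) on $\mathcal O(h^{-3})$ steps. It is a gradient flow for $\|\nabla^2\Phi\|_F^2$ on the manifold of minimizers. Momentum again changes only the clock, but it can make the clock run backwards.
- We determine the empirical averages as $n\to\infty$ on both sides of the threshold at which this happens. In an explicit example, SGD and the momentum method end at opposite ends of the set of minimizers, however their small learning rates are tuned.
- For single samples in a fixed order we approximate (1) to $\mathcal O(h)$ for all time after the initial transient. In the same example, the limit is a solution that single-sample SGD cannot approach with any learning rate schedule or any order of the data.

The examples use binary features, which make the trace of the Hessian constant on the minimizers. This removes the known motion on the scale $h^{-2}$ and lets the next term decide the outcome. We do not claim that reversal is typical of all losses, or that $h^{-3}$ is the earliest time of separation for every loss.

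Section 2 states the slow limit, Section 3 treats long-time averages, and Section 4 treats a fixed order. Section 5 concludes. The subsections giving intuition are informal; complete proofs are in the appendices.

### 1.3 Notation

The componentwise product is $\odot$. Powers, quotients, exponentials and logarithms of vectors are also componentwise. $\operatorname{Diag}(\beta)$ is the diagonal matrix with diagonal $\beta$.

Let $X$ have rows $x_1,\dots,x_m\in\{0,1\}^d$, let $y\in\mathbb R^m$, and fix $\delta>0$. The training set consists of the $2m$ pairs $(x_i,y_i+\xi)$ with $\xi=\pm\delta$. The model predicts $x\cdot u^2$. The sample losses and their mean are

$$
\ell_{i,\xi}(u)=\tfrac14(x_i\cdot u^2-y_i-\xi)^2,\qquad \Phi(u)=\tfrac1{4m}|Xu^2-y|^2+\tfrac14\delta^2 .
$$

This quadratic parametrization is a standard model of implicit bias (Woodworth et al., 2020; HaoChen et al., 2021). Except in Section 4, $\Phi_n$ is the mean of $b$ sample losses, all drawn independently and uniformly. We always take $\mathsf u_0\in(0,\infty)^d$. Put

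$$
\mathcal P=\{\beta\ge0:X\beta=y\},\qquad \mathcal M=\{u>0:u^2\in\mathcal P\}.
$$

**Assumption 1.** *$X$ has rank $m<d$, and the vectors $x_i\odot x_k$ span $\mathbb R^d$. The set $\mathcal P$ is nonempty, and each of its points has at least $m$ nonzero entries.*

The last condition holds for almost every $y$ for which $\mathcal P$ is nonempty. Under Assumption 1, $\mathcal P$ is a polytope whose vertices have exactly $m$ nonzero entries.

Let $A=X^TX/m$, let $K_{jk}=A_{jk}^2$, and let $Q(\beta)=\beta\cdot K\beta$. The matrix $K=m^{-2}\sum_{i,k}(x_i\odot x_k)(x_i\odot x_k)^T$ is positive definite. On $\mathcal M$ we have $\nabla^2\Phi=2\operatorname{Diag}(u)A\operatorname{Diag}(u)$, so

$$
\operatorname{tr}\nabla^2\Phi(u)=\frac2m\sum_i y_i,\qquad \|\nabla^2\Phi(u)\|_F^2=4Q(u^2).
$$

The words *flat* and *sharp* refer to $Q$. We write $\beta^\flat$ for the unique minimizer of $Q$ on $\mathcal P$.

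For $\theta\in\mathbb R^d$ define

$$
\Psi(\theta)=\max_{\beta\in\mathcal P}\Big\{\theta\cdot\beta+\sum_j\beta_j(1-\log\beta_j)\Big\},
$$

and let $\hat\beta(\theta)$ be the maximizer. This is the entropic projection of $e^\theta$ onto $\mathcal P$ (Csiszár, 1975). With $\theta_0=\log\mathsf u_0^2$, the point $\hat\beta(\theta_0)$ is the well-known solution selected by gradient flow.

Constants $C,c,h_0>0$ may depend on $X,y,\delta,\lambda,a,b,\mathsf u_0$, but never on $h$ or $n$. The iterates remain bounded (Lemma 7). The losses can therefore be modified outside a ball to satisfy the global derivative bounds of Kovachki and Stuart, without changing the trajectories at small $h$.

## 2. Momentum Methods and a Slow Gradient Flow

### 2.1 Main Result

Define

$$
\kappa=\frac{\lambda}{1-\lambda}-a,\qquad \Gamma=\frac1b-1+2\kappa-4\kappa^2\,\frac{1-\lambda}{1+\lambda}. \tag{2}
$$

The following theorem is proved in Appendix B.

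**Theorem 2.** *Under Assumption 1, let $u(t)\in\mathcal M$ solve*

$$
\frac{du}{dt}=\frac{\Gamma\delta^2}{32\,b}\,\operatorname{grad}_{\mathcal M}\|\nabla^2\Phi(u)\|_F^2,\qquad u(0)^2=\hat\beta(\theta_0), \tag{3}
$$

*where the gradient is taken in the Euclidean metric of $\mathcal M$. For each $T>0$ there is $C=C(T)$ such that, for $h\le h_0$ and $0\le n\eta^3\le T$,*

$$
\mathbb E\,|\mathsf u_n-u(n\eta^3)|\le C\big(\sqrt h+e^{-cn\eta}\big).
$$

For $h^{-1}\ll n\ll h^{-3}$, every method in the family (1) is therefore close to the solution selected by gradient flow. On the scale $h^{-3}$ it moves towards flatter minimizers if $\Gamma<0$ and towards sharper ones if $\Gamma>0$.

### 2.2 Link to SGD, HB and NAG

Substitution in (2) gives the following values.

| Method | $\Gamma$ | When $\Gamma>0$ |
|---|---|---|
| SGD | $\dfrac1b-1$ | never |
| HB | $\dfrac1b-\dfrac{1-\lambda}{1+\lambda}$ | exactly when $b<\dfrac{1+\lambda}{1-\lambda}$ |
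| NAG | $\dfrac1b+\dfrac{4\lambda^3+2\lambda^2-\lambda-1}{1+\lambda}$ | for every $b$, if $\lambda\ge0.61$ |

At $\lambda=0.9$, HB moves towards sharper minimizers for $b\le18$. For $b\ge20$, HB and NAG move in opposite directions.

### 2.3 Intuition

Position along $\mathcal M$ is measured by $\log u^2$ modulo the row space of $X$. Write the stochastic gradient as $G\odot u$, and let $p$ be the exponential moving average of past values of $G$. Since $G$ lies in the row space, the leading change of position in one step is

$$
-\eta^2(G^2+2\kappa\,G\odot p).
$$

The mean of this vector lies in the row space to leading order, because $x_i^2=x_i$. What remains comes from the fluctuations of the residual, which have variance of order $\eta$.

These fluctuations enter $G^2$ only through products of different samples in the batch. This gives the term $1/b-1$ in (2). Recent noise has moved the iterate against $p$, so the current gradient is negatively correlated with $p$. This gives $2\kappa$. The last term in (2) corrects for the part of that motion which momentum has not yet carried out.

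### 2.4 Illustration

Let $m\ge2$, $d=m+1$ and

$$
X=[\,I_m\ \ \mathbf 1\,],\qquad 0<y_1<y_2\le\dots\le y_m. \tag{4}
$$

Each input has one private feature and one feature shared by all inputs. Assumption 1 holds, and $\mathcal P=\{(y-s\mathbf 1,s):0\le s\le y_1\}$, where $s$ is the shared weight. Since $m^2Q=|y|^2+m(m-1)s^2$, equation (3) becomes

$$
\frac{d}{dt}\log\frac{s}{\prod_i(y_i-s)}=\frac{\Gamma\delta^2}{b}\,\frac{m-1}{m}\,s. \tag{5}
$$

From every initial point, $s\to0$ if $\Gamma<0$ and $s\to y_1$ if $\Gamma>0$. In the first case the network memorizes each label in its private weight. In the second it uses the shared feature as much as possible. The largest eigenvalue of the Hessian is $2y_m/m$ at the first solution and at least $2y_1$ at the second.

## 3. Long-Time Averages

### 3.1 Main Result

We now let $n\to\infty$ at fixed $h$. The proof is in Appendix C.

**Theorem 3.** *Let Assumption 1 hold.*

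*(i) If $\Gamma<0$, then for $h\le h_0$, almost surely,*

$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}|\mathsf u_k^2-\beta^\flat|^2\le C\sqrt h .
$$

*(ii) If $\Gamma>0$, then the solution of (3) has a limit $v=\lim_{t\to\infty} u(t)^2$. For almost every $\mathsf u_0$, this limit is a vertex of $\mathcal P$. Whenever it is a vertex, it is a strict local maximizer of $Q$ on $\mathcal P$, and for $h\le h_0$, with probability at least $1-Ce^{-c/\sqrt h}$,*

$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}|\mathsf u_k^2-v|^2\le Ch .
$$

### 3.2 Intuition

In logarithmic coordinates, (3) is driven by the gradient of the convex function $\Psi$. For $\Gamma<0$, relative entropy is a Lyapunov function. For $\Gamma>0$ the flow expands volume, which prevents a set of positive measure from converging to a point other than a vertex. Near the limiting vertex, the logarithms of the vanishing weights drift linearly to $-\infty$, and the noise is unlikely ever to undo that drift.

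### 3.3 Illustration

Theorem 3 and equation (5) give the following lower bound.

**Corollary 4.** *Consider the problem (4) with $b\ge2$ and any $\mathsf u_0>0$. Let $s_k$ be the shared weight under a momentum method with $\Gamma>0$ and learning rate $h$. Let $s_k'$ be the shared weight under SGD with learning rate $h'$. For all $h,h'\le h_0$, with probability at least $1-Ce^{-c/\sqrt h}$,*

$$
\liminf_{n\to\infty}\Big(\frac1n\sum_{k<n}s_k-\frac1n\sum_{k<n}s_k'\Big)\ge y_1-C\big(h^{1/2}+h'^{1/4}\big).
$$

The number $y_1$ is the largest difference of shared weights between any two minimizers. Thus no estimate comparing the empirical averages can be uniform in time and tend to zero with the learning rates. For $m=2$ the example has three parameters and four data points.

## 4. Single Samples in a Fixed Order

### 4.1 Main Result

Let $b=1$, and write $(i_n,\xi_n)$ for the sample used at step $n$. When the $2m$ samples are visited cyclically, extend this sequence periodically to all integers and set

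$$
q=\frac{1-\lambda}{m}\sum_{n=1}^{2m}\sum_{l\ge1}\lambda^{l-1}\xi_n\xi_{n-l}\;x_{i_n}\odot x_{i_{n-l}}. \tag{6}
$$

The following theorem is proved in Appendix D.

**Theorem 5.** *Let Assumption 1 hold and let $b=1$.*

*(i) For SGD with any sequence of samples and any sequence of learning rates,*

$$
|\mathsf u_n^2-\hat\beta(\theta_0)|\le C\,|X\mathsf u_n^2-y|\qquad\text{for all }n,
$$

*where $C$ depends only on $X$.*

*(ii) Run (1) with a cyclic order, and suppose that $\beta\mapsto\kappa\,q\cdot\beta$ has a unique minimizer $v$ on $\mathcal P$. Then for $h\le h_0$ and all $n\ge0$,*

$$
|\mathsf u_n^2-\hat\beta(\theta_0-n\eta^2\kappa q)|\le C\big(h+e^{-cn\eta}\big).
$$

*In particular, $\limsup_{n\to\infty}|\mathsf u_n^2-v|\le Ch$.*

### 4.2 Intuition

One step of single-sample SGD multiplies all weights in the support of $x_i$ by the same number. This is the structure of iterative scaling (Darroch and Ratcliff, 1972), and it confines the iterates to a curved surface that meets $\mathcal P$ once. A momentum step combines directions belonging to different samples and leaves the surface. In a fixed order, these departures are the same in every epoch and add up.

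### 4.3 Illustration

Take $m=2$ in (4), with the order $(1,\delta),(1,-\delta),(2,\delta),(2,-\delta)$. In (6), the products involving different inputs sum to $-2\delta^2,\,4\delta^2,\,-2\delta^2,\,0$ at lags $1,2,3,4$. Hence, on $\mathcal P$,

$$
q\cdot\beta=\text{const}-\delta^2\,\frac{(1-\lambda)^3}{1-\lambda^4}\,s .
$$

For every $\lambda\in(0,1)$, both HB and NAG end within $\mathcal O(h)$ of $s=y_1$. If the last two samples are exchanged, they end within $\mathcal O(h)$ of $s=0$. The only solution that single-sample SGD can approach is $\hat\beta(\theta_0)$, which lies strictly between these two.

## 5. Conclusion

The identification of fixed momentum with a rescaled learning rate cannot be made uniform in time, even for empirical averages of small least squares problems. On the class studied here it lasts for $o(h^{-3})$ steps with independent sampling. After that, the sign of $\Gamma$ determines whether training selects flat or sharp minimizers. With a fixed order it can already fail after order $h^{-2}$ steps. We have not determined the long-time behavior of momentum methods at the threshold $\Gamma=0$.

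## Appendix A

This appendix contains two lemmas used in all of the proofs. Let $\Pi$ be the orthogonal projection onto $\ker X$.

The columns of $X$ in the support of a vertex form a basis of $\mathbb R^m$. It follows that $\mathcal P$ contains a positive vector, and that $XBX^T$ is positive definite for $B=\operatorname{Diag}(\beta)$ and every $\beta\in\mathcal P$. The maximizer $\hat\beta(\theta)$ is the unique positive $\beta\in\mathcal P$ with $\Pi\log\beta=\Pi\theta$. In particular, it depends only on $\Pi\theta$. Differentiation gives

$$
\nabla\Psi=\hat\beta,\qquad \nabla^2\Psi=W(\hat\beta),\qquad W(\beta)=B-BX^T(XBX^T)^{-1}XB .
$$

The function $W$ is smooth on $\mathcal P$ and satisfies $0\le W\le B$, so $\hat\beta$ is globally Lipschitz. The range of $W(\beta)$ consists of the vectors in $\ker X$ supported within the support of $\beta$. This is the direction space of the smallest face containing $\beta$. Thus $W(\beta)=0$ exactly at the vertices.

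Define $D(\theta)=\sum_je^{\theta_j}-\Psi(\theta)$ and, for a vertex $v$,

$$
\operatorname{gap}_v(\theta)=\min\{\theta\cdot(v-v'):v'\ne v\text{ a vertex}\}.
$$

**Lemma 6.** *Put $r=Xe^\theta-y$.*

*(a) $|\nabla D(\theta)|=|e^\theta-\hat\beta(\theta)|\le C|r|$, with $C$ depending only on $X$.*

*(b) On any set where $e^\theta$ is bounded, $c\min(D,1)\le|r|^2\le C\min(D,1)$.*

*(c) Let $v,v'$ be vertices with $\theta\cdot(v-v')\ge0$. In any representation of $\hat\beta(\theta)$ as a convex combination of vertices, $v'$ has weight at most $Ce^{-c\,\theta\cdot(v-v')}$. Consequently $|\hat\beta(\theta)-v|\le Ce^{-c\operatorname{gap}_v(\theta)}$.*

**Proof.** (a) By the mean value theorem, $e^\theta-\hat\beta=\bar BX^T\nu$ for some $\nu$ and some positive diagonal $\bar B$. Applying $X$ shows that this vector equals $\bar BX^T(X\bar BX^T)^{-1}r$. For $X$ of full row rank, the matrices $\bar BX^T(X\bar BX^T)^{-1}$ are bounded uniformly over all positive diagonal $\bar B$ (Stewart, 1989).

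(b) With $\psi(s)=e^s-1-s$, Lagrange duality gives

$$
D(\theta)=\max_{\nu\in\mathbb R^m}\Big\{-r\cdot\nu-\sum_je^{\theta_j}\psi\big((X^T\nu)_j\big)\Big\}.
$$

For $|\nu|\le1$ the sum is at most $C|\nu|^2$. Since $r$ is bounded, taking $\nu$ to be a small multiple of $-r$ gives $|r|^2\le C\min(D,1)$.

If $|r|$ is small, then $e^\theta$ is close to $\mathcal P$ by (a), so the sum is at least $c|\nu|^2$ for $|\nu|\le1$. The concave function being maximized is then negative on $|\nu|=1$. Its maximum lies inside the unit ball, and $D\le C|r|^2$. If $|r|$ is not small, the lower bound in (b) is immediate.

(c) If $v'$ has weight $\alpha>0$, then $\hat\beta\ge\alpha v'$. Hence

$$
\theta\cdot(v-v')=(v-v')\cdot\log\hat\beta\le C+C\log(1/\alpha).\qquad\blacksquare
$$

Next we change variables in (1). Put

$$
z_n=\mathsf u_n+a(\mathsf u_n-\mathsf u_{n-1}),\qquad w_n=\frac{\mathsf u_n-\lambda\mathsf u_{n-1}}{1-\lambda},\qquad p_n=\frac{\mathsf u_{n-1}-\mathsf u_n}{\eta\,w_n}.
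$$

Then $\nabla\Phi_n(z_n)=G_n\odot z_n$, where $G_n$ is the mean over the batch of $(x_i\cdot z_n^2-y_i-\xi)x_i$. Note that $\Pi G_n=0$. We have $z_n=w_n\odot(1+\kappa\eta p_n)$. With $\tilde G_n=G_n\odot(1+\kappa\eta p_n)$, iteration (1) becomes

$$
w_{n+1}=w_n\odot(1-\eta\tilde G_n),\qquad p_{n+1}=\frac{\lambda p_n+(1-\lambda)\tilde G_n}{1-\eta\tilde G_n}, \tag{7}
$$

starting from $w_0=\mathsf u_0$ and $p_0=0$.

**Lemma 7.** *For $h\le h_0$ and every sequence of mini-batches, $0<w_n\le C$ and $|p_n|\le C$ for all $n$.*

**Proof.** Take $R\ge\max\{|\mathsf u_0|_\infty^2,\,4(|y|_\infty+\delta)\}$. Take $P$ so large that $|G_n|_\infty\le P/4$ whenever $z_n^2\le4R$. Suppose inductively that $w_n>0$, $w_n^2\le2R$ and $|p_n|_\infty\le P$.

For small $\eta$ we have $w_n^2/4\le z_n^2\le4R$ and $|\tilde G_n|_\infty\le P/2$. Then (7) gives $w_{n+1}>0$ and $|p_{n+1}|_\infty\le P$.

If $w_{n,j}^2<R$, then $w_{n+1,j}^2\le2R$. If $w_{n,j}^2\ge R$, then $z_{n,j}^2\ge|y|_\infty+\delta$, so every sample with $x_{ij}=1$ has a nonnegative residual. In that case $G_{n,j}\ge0$, and the $j$-th coordinate does not increase. $\blacksquare$

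Put $\theta_n=\log w_n^2$, $r_n=Xw_n^2-y$ and $B_n=\operatorname{Diag}(w_n^2)$. Let $\Delta$ denote the forward difference. Omitting the index $n$, Taylor expansion of (7) gives

$$
\begin{aligned}
\Delta\theta&=-2\eta G-\eta^2(G^2+2\kappa\,G\odot p)-\eta^3\big(2\kappa\,G^2\odot p+\tfrac23G^3\big)+\mathcal O(\eta^4),\\
\Delta(w^2)&=-2\eta BG+\mathcal O(\eta^2),\\
\Delta p&=(1-\lambda)(G-p)+\mathcal O(\eta).
\end{aligned}\tag{8}
$$

Since $\mathsf u_n=w_n\odot(1+\mathcal O(\eta))$, we have $\mathsf u_n>0$, and Lemma 6(a) gives

$$
|\mathsf u_n^2-\hat\beta(\theta_n)|\le C(|r_n|+\eta). \tag{9}
$$

## Appendix B

Let $\mathbb E_n$ be expectation conditional on the mini-batches before step $n$, and write $\mathcal LU_n=\mathbb E_n\Delta U_n$. Put

$$
\sigma^2=\frac{\delta^2}b,\qquad \rho_n=|r_n|+\sqrt\eta,\qquad F(\theta)=\Gamma\sigma^2\,\Pi K\hat\beta(\theta).
$$

We call a nonnegative random variable $Z$ *moderate* if $\mathbb P(Z>s)\le Ce^{-cs}$ for all $s$, uniformly in $h$. Its value may change from line to line. Theorem 2 rests on two lemmas, which are proved after it.

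**Lemma 8.** *We have $\mathbb E|r_n|^2\le C(e^{-cn\eta}+\eta)$. Moreover, there is a moderate $Z$ such that $\eta\sum_{k<n}\rho_k^4\le Z+Cn\eta^3$ for all $n$.*

**Lemma 9.** *There is an adapted sequence $\vartheta_n\in\ker X$ with*

$$
|\vartheta_n-\Pi\theta_n|\le C\eta,\qquad|\Delta\vartheta_n|\le C\eta^2,\qquad \mathcal L\vartheta_n=\eta^3F(\vartheta_n)+\mathcal O(\eta^2\rho_n^3).
$$

**Proof of Theorem 2.** The gradient of $4Q(u^2)$ in $\mathbb R^d$ is $16\,u\odot Ku^2$, and the normal space of $\mathcal M$ at $u$ is $\{u\odot X^T\nu\}$. So (3) is equivalent to

$$
u(t)^2=\hat\beta(\vartheta(t)),\qquad\dot\vartheta=F(\vartheta),\qquad\vartheta(0)=\Pi\theta_0. \tag{10}
$$

Since $F$ is bounded and Lipschitz, the solution exists for all time.

The martingale $M_n=\sum_{k<n}(\Delta\vartheta_k-\mathcal L\vartheta_k)$ has increments $\mathcal O(\eta^2)$. By Hoeffding's lemma, $\exp(\pm M_{n,j}/\sqrt\eta-Cn\eta^3)$ is a supermartingale for each coordinate $j$. The maximal inequality gives $|M_n|\le\sqrt\eta\,(Z+Cn\eta^3)$ for all $n$, with $Z$ moderate.

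Since $\rho_k\ge\sqrt\eta$, we have $\eta^2\rho_k^3\le\eta^{3/2}\rho_k^4$. Lemmas 8 and 9 therefore give

$$
\Big|\vartheta_n-\Pi\theta_0-\eta^3\sum_{k<n}F(\vartheta_k)\Big|\le\sqrt\eta\,(Z+Cn\eta^3)\qquad\text{for all }n\ge0. \tag{11}
$$

By Grönwall's lemma,

$$
\max_{n\eta^3\le T}|\vartheta_n-\vartheta(n\eta^3)|\le C(T)\sqrt\eta\,(Z+1). \tag{12}
$$

Together with (9) and Lemma 8, this proves the asserted bound for $\mathbb E|\mathsf u_n^2-u(n\eta^3)^2|$. The coordinates of $u(t)$ are bounded away from zero on $[0,T]$, and $\mathsf u_n>0$. The bound therefore also holds without the squares. $\blacksquare$

**Proof of Lemma 8.** Write $D=D(\theta_n)$. We have $X\nabla D=r$, and the Hessian of $D$ is bounded where $e^\theta$ is bounded. Also $\mathbb E_nG=X^Tr/m+\mathcal O(\eta)$. By (8) and Lemma 6(a),

$$
\mathcal LD=-\frac{2\eta}m|r|^2+\mathcal O(\eta^2),\qquad|\Delta D|\le C(\eta|r|+\eta^2). \tag{13}
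$$

Let $V=e^D-1$. By Lemma 6(b) and the inequality $e^D\min(D,1)\ge V$,

$$
\mathcal LV\le e^D\big(-c\eta\min(D,1)+C\eta^2\big)\le-c\eta V+C\eta^2 .
$$

Since $|r|^2\le CV$, the first assertion follows.

Now let $Y=\varphi(D)$, where $\varphi(s)=s^2/(1+s)$. Then $\varphi'(D)\asymp\min(D,1)\asymp|r|^2$ and $0\le\varphi''\le2$. From (13) and Young's inequality, there is $c_1>0$ with

$$
\mathcal LY\le-2c_1\eta|r|^4+C\eta^3,\qquad|\Delta Y|\le C\eta(|r|^2+\eta).
$$

The variable $J=\Delta Y/\eta+c_1|r|^4$ is bounded. For a sufficiently small fixed $\varepsilon>0$,

$$
\mathbb E_ne^{\varepsilon J}\le1+\varepsilon(-c_1|r|^4+C\eta^2)+C\varepsilon^2(|r|^4+\eta^2)\le e^{\varepsilon C_1\eta^2}.
$$

Hence $\exp(\varepsilon N_n/\eta)$ is a supermartingale, where

$$
N_n=Y_n-Y_0+c_1\eta\sum_{k<n}|r_k|^4-C_1n\eta^3 .
$$

By the maximal inequality, $\sup_nN_n$ is moderate. The second assertion follows because $Y_n\ge0$ and $\rho^4\le8(|r|^4+\eta^2)$. $\blacksquare$

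**Proof of Lemma 9.** We use the perturbed test function method (Kushner, 1984). For adapted sequences, write $f\simeq g$ if

$$
f-g=\mathcal LU+\mathcal O(\rho^3)\quad\text{for some adapted }U\text{ with }|U|\le C/\eta\text{ and }|\Delta U|\le C.
$$

This relation is preserved by sums and by constant linear maps. Both $\eta\rho$ and $\eta^2$ are $\mathcal O(\rho^3)$. Put $e=X^Tr/m$ and $\mu=(1-\lambda)/(1+\lambda)$.

*Step 1: moments of $G$.* We have $z^2=w^2+2\kappa\eta Bp+\mathcal O(\eta^2)$, and the signs $\xi$ are independent and symmetric. Therefore

$$
\mathbb E_nG=e+2\kappa\eta ABp+\mathcal O(\eta^2),\qquad\mathbb E_n[GG^T]=\sigma^2A+\mathcal O(\rho^2),\qquad\mathbb E_n[G^3]=\mathcal O(\rho). \tag{14}
$$

The square of the contribution of one sample to $G$ is a multiple of $x_i^2=x_i$, which $\Pi$ annihilates. Different samples in the batch are independent, so

$$
\Pi\,\mathbb E_n[G^2]=\big(1-\tfrac1b\big)\Pi\big[(\mathbb E_nG)^2\big]=\big(1-\tfrac1b\big)\Pi(e\odot e)+\mathcal O(\rho^3). \tag{15}
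$$

*Step 2: terms containing $p$.* By (8), $\Delta e=-2\eta ABG+\mathcal O(\eta^2)$. Combining (8) and (14) gives

$$
\begin{aligned}
\mathcal L(\eta p)&=-(1-\lambda)\,\eta p+\mathcal O(\eta\rho),\\
\mathcal L(\eta Bpp^T)&=-(1-\lambda^2)\,\eta\,(Bpp^T-\mu\sigma^2BA)+\mathcal O(\eta\rho),\\
\mathcal L(ep^T)&=-(1-\lambda)\,(ep^T-ee^T+2\eta\sigma^2ABA)+\mathcal O(\eta\rho).
\end{aligned}
$$

The three arguments of $\mathcal L$ are bounded. Hence

$$
\eta p\simeq0,\qquad\eta ABpp^T\simeq\eta\mu\sigma^2ABA,\qquad ep^T\simeq ee^T-2\eta\sigma^2ABA. \tag{16}
$$

*Step 3: the residual.* Put $H=XBX^T/m$ and $S=rr^T/m-\eta\sigma^2H$. By (8) and (14),

$$
\mathcal Lr=-2\eta Hr+\mathcal O(\eta^2),\qquad\mathbb E_n[\Delta r\,\Delta r^T]=4m\eta^2\sigma^2H^2+\mathcal O(\eta^2\rho),\qquad\mathcal LH=\mathcal O(\eta\rho).
$$

It follows that

$$
\mathcal LS=-2\eta(HS+SH)+\mathcal O(\eta^2\rho),\qquad|S|\le C\rho^2,\qquad|\Delta S|\le C\eta\rho .
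$$

When $w^2$ is near $\mathcal P$, the matrix $H$ is positive definite and the linear map $S\mapsto HS+SH$ is invertible. Let $\mathcal T=\mathcal T(w^2)$ be its inverse, multiplied by a smooth cutoff that is supported in that region and equals one near $\mathcal P$. Where the cutoff differs from one, $|r|\ge c$ by Lemma 6(a). Thus $\mathcal T(HS+SH)=S+\mathcal O(\rho^3)$ everywhere.

Since $\mathcal T$ is smooth, $\Delta\mathcal T=\mathcal O(\eta)$ and $\mathcal L\mathcal T=\mathcal O(\eta\rho)$. The sequence $U=\mathcal TS/\eta$ satisfies $|U|\le C/\eta$ and $|\Delta U|\le C$, and

$$
\mathcal LU=\frac1\eta\Big(\mathcal T\,\mathcal LS+(\mathcal L\mathcal T)S+\mathbb E_n[\Delta\mathcal T\,\Delta S]\Big)=-2S+\mathcal O(\rho^3).
$$

So $S\simeq0$. Because $X^TSX/m=ee^T-\eta\sigma^2ABA$, we obtain

$$
ee^T\simeq\eta\sigma^2ABA. \tag{17}
$$

*Step 4: the drift.* The diagonal of $ABA$ is $Kw^2$. Taking diagonals in (16) and (17), and using (14) and (15), gives

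$$
\begin{aligned}
\mathbb E_nG\odot p&\simeq\eta\sigma^2(2\kappa\mu-1)\,Kw^2,\\
\Pi\,\mathbb E_n[G^2]&\simeq\eta\sigma^2\big(1-\tfrac1b\big)\,\Pi Kw^2,\\
\eta\,\mathbb E_n\big[2\kappa\,G^2\odot p+\tfrac23G^3\big]&\simeq0 .
\end{aligned}
$$

The last line uses that $\mathbb E_n[G^2]$ is a constant vector up to $\mathcal O(\rho^2)$. Substitute these relations in (8) and recall that $\Pi G=0$. Then

$$
\eta^{-2}\,\Pi\mathcal L\theta\simeq\eta\sigma^2\Big(\frac1b-1+2\kappa-4\kappa^2\mu\Big)\Pi Kw^2=\eta F(\theta)+\mathcal O(\eta\rho),
$$

where the last equality uses Lemma 6(a).

Thus $\Pi\mathcal L\theta=\eta^3F(\theta)+\eta^2\mathcal LU+\mathcal O(\eta^2\rho^3)$ for some adapted $U$ with $|U|\le C/\eta$ and $|\Delta U|\le C$. Set $\vartheta_n=\Pi(\theta_n-\eta^2U_n)$. Since $\Pi\Delta\theta=\mathcal O(\eta^2)$ and $F$ is Lipschitz, this sequence has the three stated properties. $\blacksquare$

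## Appendix C

We need the following description of the limiting flow, which is proved after the theorem.

**Lemma 10.** *Let $\Gamma>0$. For every solution of $\dot\vartheta=F(\vartheta)$ in $\ker X$, the curve $\beta(t)=\hat\beta(\vartheta(t))$ has a limit $v$. For almost every initial point, $v$ is a vertex. If $v$ is a vertex, then $Kv\cdot(v-v')>0$ for every other vertex $v'$.*

**Proof of Theorem 3.** By (9), Lemmas 8 and 9, and the Cauchy–Schwarz inequality, almost surely

$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}|\mathsf u_k^2-\hat\beta(\vartheta_k)|^2\le C\eta. \tag{18}
$$

(i) The function $L(\vartheta)=\Psi(\vartheta)-\beta^\flat\cdot\vartheta$ is bounded below. Its gradient $\hat\beta-\beta^\flat$ is bounded and lies in $\ker X$, and its Hessian is bounded. For $\beta\in\mathcal P$, the optimality of $\beta^\flat$ gives

$$
(\beta-\beta^\flat)\cdot K\beta\ge(\beta-\beta^\flat)\cdot K(\beta-\beta^\flat)\ge c|\beta-\beta^\flat|^2 .
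$$

Since $\Gamma<0$, Lemma 9 yields

$$
\mathcal L\,L(\vartheta_n)\le-c\eta^3|\hat\beta(\vartheta_n)-\beta^\flat|^2+C\eta^{3/2}\rho_n^4 .
$$

The martingale part of $L(\vartheta_n)$ has bounded increments, so it is $o(n)$ almost surely. Sum the inequality, divide by $n\eta^3$, and apply Lemma 8. This gives

$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}|\hat\beta(\vartheta_k)-\beta^\flat|^2\le C\sqrt\eta .
$$

With (18), this proves (i).

(ii) The map $\mathsf u_0\mapsto\Pi\log\mathsf u_0^2$ is a submersion onto $\ker X$, so preimages of null sets are null. Lemma 10 therefore gives the assertions about (3). Its strict inequalities make the vertex $v$ a strict local maximizer of $Q$.

By Lemmas 6(c) and 10, there are $\Lambda,c_0>0$ such that

$$
\operatorname{gap}_v(\vartheta)\ge\Lambda\quad\Longrightarrow\quad F(\vartheta)\cdot(v-v')\ge2c_0\ \text{ for all vertices }v'\ne v .
$$

Along (10) we have $\dot\vartheta\to\Gamma\sigma^2\Pi Kv$, so the gap tends to infinity. Choose $T$ with $\operatorname{gap}_v(\vartheta(T))\ge\Lambda+2$, and let $n_0=\lfloor T/\eta^3\rfloor$.

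Fix a small $\varepsilon>0$ and work on the event $Z\le\varepsilon/\sqrt\eta$, where $Z$ is the variable in (11). This event has probability at least $1-Ce^{-c/\sqrt h}$. By (12), $\operatorname{gap}_v(\vartheta_{n_0})\ge\Lambda+1$.

Suppose that the gap is at least $\Lambda$ at steps $n_0,\dots,n-1$. Using (11) at $n$ and at $n_0$ gives

$$
\operatorname{gap}_v(\vartheta_n)\ge\Lambda+1+2c_0(n-n_0)\eta^3-C\big(\varepsilon+\sqrt\eta\,n\eta^3\big)\ge\Lambda+c_0(n-n_0)\eta^3,
$$

provided $\varepsilon$ and $\eta$ are small. By induction this holds for all $n\ge n_0$. Hence $\hat\beta(\vartheta_n)\to v$ by Lemma 6(c), and (18) completes the proof. $\blacksquare$

**Proof of Lemma 10.** Rescale time so that $\Gamma\sigma^2=1$. Then

$$
\dot\beta=W(\beta)K\beta,\qquad\frac d{dt}Q(\beta)=2K\beta\cdot W(\beta)K\beta\ge0 .
$$

The last expression is integrable and uniformly continuous in $t$, so it tends to zero. It vanishes at $\beta\in\mathcal P$ only if $\beta$ is a critical point of $Q$ on the smallest face containing $\beta$. By strict convexity, each face contributes at most one such point. The limit set of $\beta(t)$ is therefore finite. It is also connected, so $\beta(t)$ converges to a point $v$.

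It follows that $\vartheta(t)/t\to\Pi Kv$. Let $\mathcal F$ be the face of $\mathcal P$ on which $\beta\mapsto Kv\cdot\beta$ is maximal. By Lemma 6(c), every vertex outside $\mathcal F$ has exponentially small weight in $\beta(t)$. So $v\in\mathcal F$, and $Kv\cdot(v-\beta(t))$ decays exponentially. Since $Q(\beta(t))\le Q(v)$,

$$
(\beta-v)\cdot K(\beta-v)=Q(\beta)-Q(v)+2Kv\cdot(v-\beta)\le2Kv\cdot(v-\beta).
$$

Thus $\beta(t)\to v$ exponentially, and

$$
\sup_{t\ge0}|\vartheta(t)-t\,\Pi Kv|<\infty. \tag{19}
$$

Suppose that $v$ is a vertex and that $\mathcal F$ contains another vertex $v'$. By (19), the quantity $\vartheta(t)\cdot(v-v')=(v-v')\cdot\log\beta(t)$ is bounded. But $v'$ has a positive entry outside the support of $v$, so this quantity tends to $+\infty$. Hence $\mathcal F=\{v\}$, which gives the strict inequalities.

Finally, fix one of the finitely many possible limits $v$ that is not a vertex. Let $E_R$ be the set of initial points with limit $v$ for which the supremum in (19) is at most $R$. The divergence of $F$ on $\ker X$ is $\operatorname{tr}(KW(\beta))$. Along these trajectories it tends to $\operatorname{tr}(KW(v))>0$. The Jacobian determinant of the time-$t$ flow therefore tends to infinity at every point of $E_R$. Yet the image of $E_R$ lies in a ball of radius $R$ at every time. By the change of variables formula and Fatou's lemma, $E_R$ is null. Take the union over $v$ and over integers $R$. $\blacksquare$

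## Appendix D

**Proof of Theorem 5.** (i) A step using input $x_i$ multiplies every coordinate in the support of $x_i$ by the same factor. Thus

$$
\mathsf u_{n,j}^2=\mathsf u_{0,j}^2\prod_{i:\,x_{ij}=1}\tau_i
$$

for some $\tau_1,\dots,\tau_m\ge0$. If every $\tau_i$ is positive, then $\Pi\log\mathsf u_n^2=\Pi\theta_0$, and Lemma 6(a) gives the bound. The general case follows by continuity in $\tau$.

(ii) Consider one epoch, and let $r$ be the residual at its start. The signs $\xi$ cancel over the epoch, so the vectors $G_n$ sum to $2X^Tr+\mathcal O(\eta)$. By (8), $\theta$ changes by $-4\eta X^Tr+\mathcal O(\eta^2)$. By Lemma 6(a), $D$ increases by at most

$$
-4\eta|r|^2+C\eta^2|r|+C(\eta|r|+\eta^2)^2\le-c\eta\min(D,1)+C\eta^3 .
$$

So $D$ stays bounded, and then $\min(D,1)\ge cD$. Iterating over epochs gives

$$
|r_n|\le C\epsilon_n,\qquad\epsilon_n=e^{-cn\eta}+\eta .
$$

Consequently $G_n=-\xi_nx_{i_n}+\mathcal O(\epsilon_n)$, and the recursion for $p$ in (8) gives

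$$
p_n=-(1-\lambda)\sum_{l\ge1}\lambda^{l-1}\xi_{n-l}\,x_{i_{n-l}}+\mathcal O(\epsilon_n).
$$

For $b=1$ we have $\Pi G_n=\Pi G_n^2=0$. Hence $\Pi\Delta\theta_n=-2\kappa\eta^2\,\Pi(G_n\odot p_n)+\mathcal O(\eta^3)$. Up to $\mathcal O(\epsilon_n)$, the sequence $2G_n\odot p_n$ is periodic with mean $q$. Summing, and writing $t=n\eta^2$, we find

$$
\Pi\theta_n=\Pi(\theta_0-t\kappa q)+\mathcal O\big(\eta(1+t)\big).
$$

Since $v$ is the unique minimizer of $\kappa q\cdot\beta$, we have $\operatorname{gap}_v\ge ct-C$ on the segment joining $\Pi\theta_n$ to $\Pi(\theta_0-t\kappa q)$, provided $\eta$ is small. The function $W$ is Lipschitz on $\mathcal P$ and vanishes at $v$. By Lemma 6(c), the derivative $W(\hat\beta)$ of $\hat\beta$ is therefore $\mathcal O(e^{-ct})$ on this segment. It follows that

$$
|\hat\beta(\theta_n)-\hat\beta(\theta_0-t\kappa q)|\le C\eta(1+t)e^{-ct}\le C\eta .
$$

Together with (9), this proves the estimate. The last assertion follows because $\hat\beta(\theta_0-t\kappa q)\to v$, again by Lemma 6(c). $\blacksquare$
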